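\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\divr}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Cone Kernel Asymptotics from a Flux Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result on the cone kernels of Giannakis. As the sampling interval tends to zero, the normalized kernel Laplacian converges to a constant multiple of the Laplace--Beltrami operator of an explicit metric adapted to the dynamics. As the cone narrows, that operator becomes a diffusion along the flow. The proof uses the symmetry of the kernel to write the kernel Laplacian exactly as a divergence before any limit is taken. The limit is then read off from two Gaussian integrals, without geodesics, curvature, or a Taylor expansion of the kernel. Convergence is uniform for a $C^2$ observation map, a $C^1$ vector field, and any consistent finite-difference scheme. With more smoothness, the same argument gives rates.
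\end{abstract}

\section{Introduction}

Data generated by a dynamical system come with a time ordering, and differences of consecutive samples estimate the vector field $v$ that drives the system. Kernel methods such as diffusion maps \cite{CoifmanLafon06} can use this information to give the data a geometry that reflects the dynamics. The cone kernels of Giannakis \cite{Giannakis14} do so in two ways. They scale distances by the local speed, as in \cite{GiannakisMajda12}, and they favor displacements aligned with $v$, with a strength set by a parameter $\zeta\in[0,1)$. They have been applied to feature extraction and to analog forecasting \cite{ZhaoGiannakis16}.

The main theoretical result of \cite{Giannakis14} has two parts, stated there as Lemmas~3.1 and~3.2. The first identifies the Riemannian metric $h$ induced by the kernel as the sampling interval $\delta t$ tends to zero. The second states that the associated diffusion takes place along $v$ asymptotically as $\zeta\to1$. The original argument for the first part computes the Hessian of the kernel, passes between two systems of normal coordinates, and appeals to \cite{CoifmanLafon06,Berry13}. The argument for the second expands $h$, its inverse, and its determinant in coordinates.

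The difficulty in a limit of this kind is the drift, that is, the first-order part of the limit operator. It depends on the first correction to the Gaussian shape of the kernel, and so is not determined by the Hessian at one point. General treatments obtain the limit from moment expansions. This is the approach of Ting, Huang, and Jordan \cite{TingEtAl10}, of Berry and Harlim \cite{BerryHarlim16} for variable bandwidths, of Berry and Sauer \cite{BerrySauer16} for anisotropic local kernels, and of \cite{DebaussartEtAl26} for Finsler distances. The most economical route known to us is due to Xu \cite{Xu26}, building on \cite{XuSinger25}. There, symmetry is used to show that the exponent of the kernel agrees with a squared geodesic distance up to a fourth-order error, after which the classical computation of \cite{BelkinNiyogi08,CoifmanLafon06} is repeated. That result concerns the unnormalized Laplacian with $C^3$ densities and test functions. It also assumes a smooth exponent independent of the bandwidth, whereas the velocity estimates in a cone kernel vary with $\delta t$.

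Here we use symmetry in a way that removes both the comparison with geodesic distance and the expansion. Up to a positive factor, the kernel Laplacian is the integral in $y$ of an antisymmetric function of $(x,y)$. By the fundamental theorem of calculus, such an integral is the divergence of a flux. This identity is due to Noll \cite{Noll55}, who used it to put the stress tensor of Irving and Kirkwood \cite{IrvingKirkwood50} in closed form; see also \cite[Lemma~C.1]{AdmalTadmor10}. It has been used to take local limits in nonlocal elasticity \cite{SillingLehoucq08}. Our contribution is to apply it to normalized kernel Laplacians on manifolds. After rescaling, the flux is regular at $\delta t=0$, so the limit, including its drift, is found by setting $\delta t=0$. The second part of the result follows by inverting a diagonal matrix. The identity is derived where it is needed, and no result of the works cited above is assumed.

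The paper is arranged as follows. Section~\ref{secForm} defines the kernels and isolates the properties that we use. Section~\ref{secLimit} states the two parts of the result, and records two corrections to formulas in \cite{Giannakis14}. Section~\ref{secConc} concludes. The proofs are in the appendix.

\section{Setting and definition of cone kernels}\label{secForm}

Fix an integer $r\ge1$. Let $\M$ be a compact $m$-dimensional $C^{r+1}$ manifold without boundary, $v$ a nowhere-vanishing $C^r$ vector field on $\M$ with flow $\Phi_t$, and $F:\M\to\R^n$ a $C^{r+1}$ embedding. The case $r=1$ is the setting of \cite{Giannakis14}. Larger values of $r$ are used only for rates of convergence.

Data space $\R^n$ carries an inner product $(\cdot,\cdot)$, whose pullback by $F$ is a metric $g$ with volume form $\mu$. We write $V=DF\,v$ and $v^*=g(v,\cdot)$. Volume forms are understood as positive densities, so $\M$ need not be orientable. If a volume form $\nu$ equals $\sigma\,dx$ in a chart, its divergence operator is $\divr_\nu Y=\sigma^{-1}\sum_i\partial_i(\sigma Y^i)$.

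We abbreviate $\delta t$ to $\e$, and allow it to have either sign. The finite-difference (FD) velocity at $a\in\M$ is a finite sum
\begin{equation}\label{eqFD}
\xi_\e(a)=\sum_j\beta_jF(\Phi_{j\e}a),\qquad\text{with}\qquad\sum_j\beta_j=0,\quad\sum_jj\beta_j=1.
\end{equation}
The two conditions say that the scheme differentiates $1$ and $t$ correctly. They hold for every scheme of order $p\ge1$, whereas \cite[Lemma~3.1]{Giannakis14} assumes $p\ge4$.

Fix $\zeta\in[0,1)$. For $a\ne b$, put $\omega=F(b)-F(a)$, and let $\theta_a$ and $\theta_b$ be the angles that $\omega$ makes with $\xi_\e(a)$ and $\xi_\e(b)$. The cone kernel is
\begin{equation}\label{eqK}
K_\e(a,b)=\exp\left(-\frac{\norm{\omega}^2}{\norm{\xi_\e(a)}\norm{\xi_\e(b)}}\bigl[(1-\zeta\cos^2\theta_a)(1-\zeta\cos^2\theta_b)\bigr]^{1/2}\right),
\end{equation}
with $K_\e(a,a)=1$. The metric that it will be shown to induce is
\begin{equation}\label{eqH}
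h=\frac1{\norm{v}_g^2}\left(g-\zeta\frac{v^*\otimes v^*}{\norm{v}_g^2}\right).
\end{equation}
This tensor is of class $C^r$, and is positive definite because $\zeta<1$. We denote its volume form by $\nu$.

\subsection{Structure of the exponent}

The next lemma contains everything about \eqref{eqK} that is needed to find the limit. Its proof is in Appendix~\ref{appE}.

\begin{lemma}\label{lemE}
There are an interval $I=[-\e_0,\e_0]$ with $\e_0>0$ and a function $E$ on $I\times\M\times\M\times\R^n$ such that
\begin{equation}\label{eqKE}
K_\e(a,b)=\exp\bigl(-\e^{-2}E(\e,a,b,F(b)-F(a))\bigr),\qquad\e\in I\setminus\{0\},
\end{equation}
and the following hold:
\begin{enumerate}
\item[(i)] $E(\e,a,b,\omega)$ is positive and $C^r$ on the set $\omega\ne0$;
\item[(ii)] $E$ is symmetric in $a$ and $b$, and $E(\e,a,b,t\omega)=t^2E(\e,a,b,\omega)$ for all $t\in\R$;
\item[(iii)] $E(0,a,a,DF\,z)=h(z,z)$ for all $z\in T_a\M$.
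\end{enumerate}
\end{lemma}

\section{The limiting diffusion operator and its metric tensor}\label{secLimit}

The codifferential and the Laplace--Beltrami operator of $h$ act on $C^1$ 1-forms and $C^2$ functions, respectively, by
\begin{equation}\label{eqCodiff}
\delta_\zeta w=-\divr_\nu h^{-1}(w,\cdot),\qquad\Delta_\zeta f=\delta_\zeta\,df=-\divr_\nu\grad_hf.
\end{equation}
To define their kernel counterpart, consider any sampling measure with a positive $C^r$ density, and write it as $q\nu$. For $\e\in I\setminus\{0\}$ and a normalization parameter $\alpha\in\R$, set
\begin{gather}
H_\e f(a)=(\pi\e^2)^{-m/2}\int_\M K_\e(a,\cdot)f\,\nu,\qquad\psi_\e=\frac{q}{(H_\e q)^\alpha},\label{eqInt}\\
\mathcal P_\e f=\frac{H_\e(\psi_\e f)}{H_\e\psi_\e},\qquad\mathcal L_\e=\frac{\Id-\mathcal P_\e}{\e^2}.\label{eqL}
\end{gather}
Thus $\mathcal P_\e$ is the Markov operator of diffusion maps \cite{CoifmanLafon06}. It depends only on the kernel, the measure $q\nu$, and $\alpha$, so no knowledge of $h$ is needed to form it. All of the computations in \cite{Giannakis14} use $\alpha=1$.

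\begin{theorem}\label{thmMetric}
For every $f\in C^{r+1}(\M)$, uniformly on $\M$,
\begin{equation}\label{eqLimit}
\lim_{\e\to0}\mathcal L_\e f=\frac14\Delta_\zeta f-\frac{1-\alpha}2\,h^{-1}(d\log q,df).
\end{equation}
In particular, the second-order part of the limit is always that of $\Delta_\zeta/4$, and for $\alpha=1$ the limit equals $\Delta_\zeta f/4$ for every sampling measure. The error is $O(|\e|)$ if $r\ge2$. It is $O(\e^2)$ if $r\ge3$ and the FD scheme is central, meaning that $\beta_{-j}=-\beta_j$. The volume form of the induced metric $h$ is
\begin{equation}\label{eqVol}
\nu=(1-\zeta)^{1/2}\bar\nu,\qquad\text{where}\qquad\bar\nu=\mu/\norm{v}_g^m.
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{appFlux} and~\ref{appMetric}. Multiplying $g$ by a positive function leaves \eqref{eqH} unchanged. Conformally equivalent datasets therefore have the same limit operator when $\alpha=1$.

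\begin{remark}
Lemma~3.1 of \cite{Giannakis14} is introduced through the operator with $\alpha=0$ and sampling measure $\mu$. By \eqref{eqVol}, $q$ is then a constant multiple of $\norm{v}_g^m$, and the limit \eqref{eqLimit} is
\[
\frac14\Delta_\zeta f-\frac m2\,h^{-1}(d\log\norm{v}_g,df).
\]
The metric read from the second-order part is $h$, as asserted there. However, the operator itself is a multiple of $\Delta_\zeta$ only if the speed is locally constant. In general, that identification should be made for $\alpha=1$, as in \cite[section~3.2]{Giannakis14}, or for sampling measure $\nu$. For $\zeta=0$, the extra term is the known drift of variable-bandwidth kernels \cite{TingEtAl10,BerryHarlim16}.
\end{remark}

\subsection{The narrow-cone limit}

A diffusion operator $\delta d$ is said to be along $v$ if $\delta w=0$ for every $C^1$ 1-form $w$ with $w(v)=0$ \cite{ElworthyEtAl10}. The second part of the result of \cite{Giannakis14} is that $\Delta_\zeta$ has this property to leading order as $\zeta\to1$. It holds in the following exact form, proved in Appendix~\ref{appAlong}.

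\begin{theorem}\label{thmAlong}
For every $C^1$ 1-form $w$ and every $\zeta\in[0,1)$,
\begin{equation}\label{eqAlong}
\delta_\zeta w=\frac1{1-\zeta}\,\bar\delta w+\delta^\perp w,
\end{equation}
where
\[
\bar\delta w=-\divr_{\bar\nu}[w(v)v],\qquad\delta^\perp w=-\divr_{\bar\nu}\bigl[\norm{v}_g^2\,g^{-1}(w,\cdot)-w(v)v\bigr]
\]
do not depend on $\zeta$. In particular, for $f\in C^2(\M)$,
\[
\Delta_\zeta f=-\frac1{1-\zeta}\divr_{\bar\nu}[v(f)v]+O(1)\qquad\text{as }\zeta\to1.
\]
\end{theorem}

Thus $\delta_\zeta w$ is independent of $\zeta$ if $w(v)=0$, and grows like $(1-\zeta)^{-1}$ wherever $\bar\delta w\ne0$. The leading operator depends on the observation map only through $\bar\nu$.

\subsection{The Dirichlet form}

Put $w=df$ in \eqref{eqAlong}, multiply by $f$, and integrate by parts using \eqref{eqVol}. This gives
\[
\int_\M f\,\Delta_\zeta f\,\nu=(1-\zeta)^{-1/2}\int_\M v(f)^2\,\bar\nu+(1-\zeta)^{1/2}\int_\M\bigl(\norm{v}_g^2\norm{df}_g^2-v(f)^2\bigr)\bar\nu.
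\]
For $\zeta$ near $1$, functions of low energy must therefore vary slowly along the flow, on average. The leading term agrees with \cite[(3.16)]{Giannakis14}. The remainder has order $(1-\zeta)^{1/2}$, in place of the order $(1-\zeta)^{3/2}$ printed there.

\section{Conclusions}\label{secConc}

We have derived the metric induced by cone kernels and the along-$v$ property from the fundamental theorem of calculus, differentiation under the integral sign, and two Gaussian integrals. Fourth-order FD accuracy is not needed. This is consistent with the report in \cite{Giannakis14} that first-order differences changed the computed eigenfunctions only slightly. The proof of \eqref{eqLimit} uses the kernel only through Lemma~\ref{lemE}, so it applies to any other kernel and $C^r$ metric with those three properties. Like the two lemmas that they reprove, our theorems concern integral operators and their limits. The statistical error of replacing the integrals by sums over a finite trajectory is a separate question, which we have not treated.

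\appendix
\section{Technical results}

Below, $c$, $C$, and $N$ denote positive constants that do not depend on $\e$ or on the points and vectors involved.

\subsection{Proof of Lemma~\ref{lemE}}\label{appE}

We have $F(\Phi_ta)-F(a)=t\int_0^1V(\Phi_{st}a)\,ds$. Hence \eqref{eqFD} gives $\xi_\e=\e V_\e$, where
\[
V_\e(a)=\sum_jj\beta_j\int_0^1V(\Phi_{sj\e}a)\,ds,\qquad V_0=V.
\]
The map $V$ and the flow are $C^r$, so $V_\e(a)$ is $C^r$ in $(\e,a)$. By compactness, it is nonzero on $I\times\M$ if $\e_0$ is small. Define
\[
Q(\e,a,\omega)=\frac1{\norm{V_\e(a)}^2}\left(\norm{\omega}^2-\zeta\frac{(V_\e(a),\omega)^2}{\norm{V_\e(a)}^2}\right),\qquad
E=\bigl[Q(\e,a,\omega)\,Q(\e,b,\omega)\bigr]^{1/2}.
\]
Then \eqref{eqKE} restates \eqref{eqK}. Since $Q$ is a positive definite quadratic form in $\omega$ with $C^r$ coefficients, (i) and (ii) hold. Property (iii) follows from $\norm{V}=\norm{v}_g$ and $(V,DF\,z)=v^*(z)$. \qed

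\subsection{Kernel integrals and the flux identity}\label{appFlux}

\begin{lemma}\label{lemFlux}
Let $\psi_\e(a)$ be any $C^r$ function of $(\e,a)\in I\times\M$, and let $f\in C^{r+1}(\M)$. For $\e\ne0$, put
\[
T_\e=\e^{-2}\psi_\e\bigl[H_\e(\psi_\e f)-fH_\e\psi_\e\bigr].
\]
\begin{enumerate}
\item[(a)] $H_\e\psi_\e$ extends to a $C^r$ function on $I\times\M$, equal to $\psi_0$ at $\e=0$.
\item[(b)] $T_\e$ extends to a $C^{r-1}$ function on $I\times\M$, equal to $\frac14\divr_\nu(\psi_0^2\grad_hf)$ at $\e=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Localization.} Both claims are local in $a$. Identify a neighborhood of a given point with $\R^m$ by a chart, and let $\chi$ be a cutoff function supported in a closed ball $B$ and equal to $1$ near that point. For $a$ in a smaller neighborhood, replacing $\psi_\e$ by $\chi\psi_\e$ changes $H_\e\psi_\e$ and $T_\e$ by integrals over points $b$ with $\norm{F(b)-F(a)}\ge c$. By \eqref{eqKE} and Lemma~\ref{lemE}(i), these changes and their $(\e,a)$-derivatives up to order $r$ are $O(|\e|^{-N}e^{-c/\e^2})$. They therefore extend by zero to $C^r$ functions at $\e=0$. So we may assume that every $\psi_\e$ is supported in $B$, and prove the claims in the interior of $B$. In the chart, write $\nu=\sigma\,dx$ with $\sigma=\sqrt{\det h}$, and put $\Psi_\e=\sigma\psi_\e$.

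\emph{Rescaling.} We integrate over $y=x+\e z$, ignoring the null set $z=0$. For $\phi=F$ or $\phi=f$, the difference quotient
\[
[\phi](\e,x,z)=\frac{\phi(x+\e z)-\phi(x)}{\e}=\int_0^1D\phi(x+s\e z)\,z\,ds
\]
is defined at $\e=0$ by the last expression, and is $C^r$. Since $F$ is an embedding, $[F]\ne0$. Hence
\[
k(\e,x,z)=\pi^{-m/2}\exp\Bigl(-|z|^2E\bigl(\e,x,x+\e z,[F]/|z|\bigr)\Bigr)
\]
is $C^r$. By Lemma~\ref{lemE}, it equals $\pi^{-m/2}K_\e(x,x+\e z)$ for $\e\ne0$, and $\pi^{-m/2}e^{-h_x(z,z)}$ for $\e=0$. Writing $h^{ij}$ for the components of $h^{-1}$, we have the Gaussian integrals
\begin{equation}\label{eqGauss}
\int k(0,x,z)\,dz=\frac1\sigma,\qquad\int z^iz^jk(0,x,z)\,dz=\frac{h^{ij}}{2\sigma}.
\end{equation}

Suppose that $x$ and $x+\e z$ lie in $B$. The embedding $F$ is bi-Lipschitz on $B$, so $c\le\norm{[F]}/|z|\le C$. The arguments of $E$ above thus stay in a compact set on which $E$ is positive and $C^r$. Their $(\e,x)$-derivatives up to order $r$ are bounded by a polynomial in $|z|$, because $B$ is convex. By the chain rule, $k$ and its $(\e,x)$-derivatives up to order $r$ are bounded at such points by
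\begin{equation}\label{eqBound}
C(1+|z|)^Ne^{-c|z|^2}.
\end{equation}

\emph{Proof of} (a). For $x\in B$ and $\e\ne0$,
\[
H_\e\psi_\e(x)=\int k(\e,x,z)\,\Psi_\e(x+\e z)\,dz.
\]
The integrand and its derivatives vanish unless $x+\e z\in B$. By \eqref{eqBound} and dominated convergence, the right-hand side is $C^r$ in $(\e,x)$, including at $\e=0$. By \eqref{eqGauss}, its value there is $\Psi_0/\sigma=\psi_0$.

\emph{Proof of} (b). The same substitution gives $\sigma T_\e(x)=\e^{-1}\int J(\e,x,z)\,dz$, where
\[
J(\e,x,z)=k(\e,x,z)\,\Psi_\e(x)\,\Psi_\e(x+\e z)\,[f](\e,x,z).
\]
This function vanishes unless both $x$ and $x+\e z$ lie in $B$. So $J$ and its $(\e,x)$-derivatives up to order $r$ satisfy a bound of the form \eqref{eqBound} for all $x\in\R^m$. Because $K_\e$ is symmetric, exchanging the two endpoints of a step changes only the sign of $J$:
\[
J(\e,x,-z)=-J(\e,x-\e z,z).
\]
Averaging the integrand over $\pm z$ and applying the fundamental theorem of calculus, we obtain Noll's identity,
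\begin{equation}\label{eqNoll}
\begin{aligned}
\sigma T_\e(x)&=\int\frac{J(\e,x,z)-J(\e,x-\e z,z)}{2\e}\,dz\\
&=\frac12\sum_i\frac{\partial}{\partial x^i}\int\!\!\int_0^1z^iJ(\e,x-s\e z,z)\,ds\,dz.
\end{aligned}
\end{equation}
The bound on $J$ justifies moving the derivative outside, and shows that the double integral is $C^r$ in $(\e,x)$, including at $\e=0$. Hence $T_\e$ has a $C^{r-1}$ extension. Finally, $J(0,x,z)=k(0,x,z)\,\sigma^2\psi_0^2\sum_jz^j\partial_jf$, so \eqref{eqGauss} and \eqref{eqNoll} give
\[
T_0=\frac1{4\sigma}\sum_{i,j}\partial_i\bigl(\sigma\psi_0^2h^{ij}\partial_jf\bigr)=\frac14\divr_\nu(\psi_0^2\grad_hf).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thmMetric}}\label{appMetric}

By Lemma~\ref{lemFlux}(a), $H_\e q$ extends to a positive $C^r$ function on $I\times\M$, equal to $q$ at $\e=0$. The weight $\psi_\e$ in \eqref{eqInt} is therefore positive and $C^r$, with $\psi_0=q^{1-\alpha}$. Applying both parts of the lemma to this weight shows that
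\[
\mathcal L_\e f=-\frac{T_\e}{\psi_\e H_\e\psi_\e}
\]
extends to a $C^{r-1}$ function on $I\times\M$. Its value at $\e=0$ is
\[
-\tfrac14\,q^{2\alpha-2}\divr_\nu\bigl(q^{2-2\alpha}\grad_hf\bigr),
\]
which is the right-hand side of \eqref{eqLimit} by the product rule.

Since $I\times\M$ is compact, continuity of the extension gives uniform convergence. For $r\ge2$ the extension is $C^1$, so the error is $O(|\e|)$. For a central scheme we have $\xi_{-\e}=-\xi_\e$, so $K_\e$ and $\mathcal L_\e f$ are even in $\e$. If also $r\ge3$, the extension is $C^2$ with zero $\e$-derivative at $\e=0$, and the error is $O(\e^2)$.

For the volume form, choose a $g$-orthonormal basis of $T_a\M$ whose first vector is $v/\norm{v}_g$. In this basis,
\begin{equation}\label{eqDiag}
h=\norm{v}_g^{-2}\diag(1-\zeta,1,\dots,1).
\end{equation}
Taking the square root of the determinant gives \eqref{eqVol}. \qed

\subsection{Proof of Theorem~\ref{thmAlong}}\label{appAlong}

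Inverting \eqref{eqDiag} gives a case of the standard formula for the inverse of a rank-one update,
\[
h^{-1}=\frac{v\otimes v}{1-\zeta}+\bigl(\norm{v}_g^2\,g^{-1}-v\otimes v\bigr).
\]
By \eqref{eqVol}, $\nu$ is a constant multiple of $\bar\nu$, so $\divr_\nu=\divr_{\bar\nu}$. Substituting these two facts in \eqref{eqCodiff} yields \eqref{eqAlong}. The statement about $\Delta_\zeta$ is the case $w=df$. \qed

\end{document}
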